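\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Cube-Root Law for Improving on Mixed Gated/Exhaustive Service in Balanced Polling Models with Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cyclic polling system with $N$ queues, switch-over times, and Poisson arrivals of high and low priority customers. We ask how far the mixed gated/exhaustive discipline of Boon and Adan can be improved by a server that observes the whole system, but does not idle, preempt, or know the future. Let $n$ be the mean number of high priority arrivals per cycle. We prove a lower bound on high priority waiting times for all stable disciplines of this kind. It is the formula of Boon and Adan with constant intervisit times, less a correction of $5n^{1/3}$ in a weighted count of waiting customers, whatever the number of queues.

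For balanced systems (comparable queues, load bounded away from one, service and switch-over times of bounded dispersion) we determine the whole trade-off between the two priority levels. If the mean low priority waiting time may grow by $\delta$ mean cycle times, the largest possible reduction in the mean number of waiting high priority customers is
\[
\min\big\{N,\ n^{1/3},\ n^{1/3}(\delta+1/N)^{2/3}\big\},
\]
up to multiplicative and additive constants. This order is attained by a new look-ahead discipline. In particular, in a symmetric system with fixed total traffic and a fixed switch-over time distribution, the mean high priority waiting time can be reduced by order $N^{1/3}$ and no more. Within that range, a large reduction $x$ costs the low priority customers order $x^{3/2}N^{1/2}$.
\end{abstract}

\section{Introduction}

A server that follows a fixed cyclic route can favour urgent customers in two ways. It can choose whom to serve first within a queue, and it can choose whom to leave behind. Boon and Adan \cite{BA} use both in their mixed gated/exhaustive discipline, under which high priority customers are served first and exhaustively, while low priority customers receive gated service. They derive the waiting time distributions and show by examples that high priority customers gain considerably, often at little cost to the others. The present paper asks how much more can be gained by \emph{any} use of these two instruments, and what the low priority customers have to pay for it.

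The answer depends on what the server can see. The mean time between two visits to a queue is the same for all stable disciplines. If the server cannot see the customers who gather in a queue during its absence, the best it can hope for is to make that time constant. A server that looks ahead can do better: it can hurry towards a stretch of queues holding unusually many urgent customers, and catch up on low priority work elsewhere. For one queue this is the familiar advantage of returning after a given number of arrivals over returning after a given time, cf.\ Heyman \cite{Hey}, and it is worth at most half a waiting customer. But half a customer for each of $N$ queues may exceed the total number of urgent customers in the system. So in a large system this argument does not even exclude that nearly all their waiting can be removed.

We show that the gains at different queues do not add up. Throughout, the server does not idle or preempt, and has no advance knowledge of arrivals, service times or switch-over times. Theorem \ref{thm:lower} replaces the correction $N/2$ by $5n^{1/3}$, where $n$ is the mean number of high priority arrivals in a cycle. It holds at every load below one and requires no symmetry. Theorem \ref{thm:main} concerns balanced systems, in which the queues are comparable, the load stays away from one and the dispersion of service and switch-over times is bounded. For these it gives the best possible improvement on mixed gated/exhaustive service for every allowance of extra low priority waiting, up to multiplicative and additive constants. It shows that the exponent $1/3$ is exact. It also shows when the discipline of \cite{BA} is essentially efficient: for balanced systems with $N\to\infty$, the gain that is available without raising the mean low priority waiting time stays bounded if and only if $n=O(N^2)$.

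Exhaustive service is known to minimise the amount of work in a polling system without idling \cite{LSB,LNT}, but this does not settle the waiting time of one priority level. Lower bounds for static and dynamic policies with changeover times were obtained by Bertsimas and Xu \cite{BX} and by Bertsimas and Ni\~no-Mora \cite{BNM} from mathematical programming relaxations. Aurzada, Beck and Scheutzow \cite{ABS} give a lower bound for waiting strategies that observe only the current queue. The closest optimality result is that of Hu, Dong and Perry \cite{HDP}, who prove that binomial-exhaustive service is asymptotically optimal for a fixed number of queues and growing switch-over times. That result concerns the fluid scale, on which looking ahead is not visible. Meyfroyt et al.\ \cite{MBBB} analyse branching-type and limited service as the number of queues grows. We are not aware of an earlier result that identifies the order of the gain from looking ahead in a polling system with many queues, or its price for a second priority level.

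The paper is organised as follows. Section \ref{sec:model} describes the model, and Section \ref{sec:wait} relates mean waiting times to intervisit periods. The general lower bound is proved in Section \ref{sec:lower}. The trade-off for balanced systems is stated in Section \ref{sec:balanced}, and its two halves are proved in Sections \ref{sec:price} and \ref{sec:look}. We end with numerical examples and some open directions.

\section{Notation and model description}\label{sec:model}

One server visits the queues $Q_1,\dots,Q_N$ in cyclic order. For $k\in\{H,L\}$, type $ik$ customers arrive at $Q_i$ according to a Poisson process with rate $\lambda_{ik}$ and have service times distributed as $B_{ik}$. The switch-over time after $Q_i$ is distributed as $S_i$, and $S=S_1+\dots+S_N$ has positive mean. All these variables are independent and have finite second moments. We write $\lambda_k=\sum_i\lambda_{ik}$, $\rho_{ik}=\lambda_{ik}E(B_{ik})$, $\rho_i=\rho_{iH}+\rho_{iL}$, and assume that $\rho=\sum_i\rho_i<1$ and $\lambda_H>0$. Types with arrival rate zero are left out of all formulas. Put
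\[
E(C)=\frac{E(S)}{1-\rho},\qquad n=\lambda_HE(C),\qquad c_i=(1-\rho_i)E(C),\qquad
r_i=\tfrac12\sum_{k}\lambda_{ik}E(B_{ik}^2).
\]

The system starts empty. Visits are numbered $j=1,2,\dots$, and a parameter with index $j$ refers to the queue being visited. Visit $j$ begins at $b_j$, with $b_1=0$, ends at $e_j$, and is followed by a switch-over time $S_j$. Define
\[
V_j=e_j-b_j,\qquad I_j=b_j-e_{j-N},\qquad C_j=I_j+V_j .
\]
Let $U_{jk}$ be the number of priority $k$ customers that visit $j$ leaves behind in its queue, and $Z_j$ the total work that it leaves there. All random variables with index $j\le 0$ introduced here are zero. The $M$th cycle ends at $T_M=e_{MN}$.

A service discipline is called \emph{admissible} if it has the following properties.
\begin{enumerate}
\item At every visit beginning and service completion, the server either starts an uninterrupted service in the current queue or starts switching.
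\item Decisions may use the observed past of the entire system and independent randomisation. They may not use future arrivals, or service and switch-over times that have not yet begun.
\item The discipline is stable, in the sense that the number of customers present at $T_M$ has second moment $o(M)$.
\end{enumerate}
We do not require that high priority customers are served first or exhaustively. Mixed gated/exhaustive service is admissible, since its queue lengths at polling epochs have bounded second moments.

If $N_{ik}(t)$ is the number of waiting type $ik$ customers, their mean waiting time is defined through Little's law as
\begin{equation}\label{defW}
W_{ik}=\limsup_{M\to\infty}\frac{1}{\lambda_{ik}ME(C)}\,E\int_0^{T_M}N_{ik}(t)\,dt .
\end{equation}
The mean waiting time $W_k$ of all priority $k$ customers is defined likewise, with $\lambda_k$ and $\sum_iN_{ik}(t)$. For mixed gated/exhaustive service these are the steady-state means, which we mark with a superscript ``mix''.

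For random variables $x_j$ attached to visits, we write
\[
\av{x}_i=\lim_{M}\frac1M\sum_{j\le MN,\ j\equiv i\ (\mathrm{mod}\ N)}E(x_j).
\]
Every sequence of horizons $M$ has a subsequence along which the finitely many averages in an argument converge, possibly to infinity. We always work along such a subsequence, also in \eqref{defW}. Our bounds hold for all limit points, and hence for the upper limits.

Since the server does not idle, $T_M$ is at most the length of an $M/G/1$ busy period with load $\rho$ and initial work $S_1+\dots+S_{MN}$. So it has a finite second moment. Wald's identity and stability give $E(T_M)=ME(S)+\rho E(T_M)+o(M)$, and a similar balance for each queue. Hence
\begin{equation}\label{means}
E(T_M)=ME(C)+o(M),\qquad \av{V}_i=\rho_iE(C),\qquad \av{I}_i=c_i .
\end{equation}

It is convenient to give every visit $j$ its own independent arrival stream $\Pi_j$. It consists of two Poisson processes $\Pi_{jH}$ and $\Pi_{jL}$ on $[0,\infty)$, with rates $\lambda_{jH}$ and $\lambda_{jL}$, whose points carry service times. A point $a\le C_j$ is a customer who arrives at time $e_{j-N}+a$. The points $a>C_j$ are not used and are never observed. By the strong Markov property this construction gives the system its correct distribution. We think of each stream as running on after $e_j$. All $b_j$ and $e_j$ are then stopping times. So Wald's identities apply to the arrivals in a stream between two such times, and compensated quantities from different streams are uncorrelated.

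\section{Waiting times and intervisit times}\label{sec:wait}

Let $A_{ik}$ be defined as $W_{ik}$, but counting only the time during which the server is not visiting $Q_i$. The next lemma is a form of the usual mean value relations for priority queues with vacations, cf.\ \cite{KY}. We include a proof because our disciplines are so general.

\begin{lemma}
Every admissible discipline satisfies
\begin{align}
(1-\rho_{iH})W_{iH}&\ge r_i+A_{iH},\label{mvaH}\\
(1-\rho_i)W_{iL}&\le r_i+A_{iL}+\rho_{iH}W_{iH}.\label{mvaL}
\end{align}
Equality holds in \eqref{mvaH} if no type $iL$ service starts while a type $iH$ customer waits.
\end{lemma}

\begin{proof}
During a service of length $B$ in $Q_i$, newly arriving type $ik$ customers accumulate an expected waiting time $\lambda_{ik}E(B^2)/2$. This gives the terms $r_i$. All other waiting during visits comes from pairs of customers who have waited in $Q_i$ simultaneously: the one who is served first delays the other by a service time.

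Put $J_k=E\int_0^{T_M}N_{ik}(t)\,dt$. Counting pairs at the arrival of their later member, the expected number formed before $T_M$ is $\lambda_{ik}J_k$ for two type $ik$ customers, and $\lambda_{iH}J_L+\lambda_{iL}J_H$ for mixed pairs. The expected number of pairs still waiting at $T_M$ is $o(M)$. So the high priority pairs contribute $\rho_{iH}J_H-o(M)$ to $J_H$. The contribution of mixed pairs to $J_H$ is nonnegative, and zero under the stated condition. The contribution of all pairs to $J_L$ is at most $\rho_{iL}J_L+E(B_{iH})(\lambda_{iH}J_L+\lambda_{iL}J_H)$. Rearrange and divide by $\lambda_{ik}ME(C)$.
\end{proof}

The priority $k$ customers who arrive in the intervisit period $I_j$ accumulate, until the end of that period, the waiting time
\[
F_{jk}=\sum_{a\in\Pi_{jk}}(I_j-a)^+ .
\]
If $I_j$ were equal to $c_j$, this would have mean $\lambda_{jk}c_j^2/2$. The central quantity in this paper is the deviation
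\[
d_{ik}=\frac{\av{F_k}_i-\lambda_{ik}c_i^2/2}{E(C)},\qquad d_i=d_{iH}.
\]
The rest of $A_{ik}$ is due to customers who have been left behind. Each time this happens, the customer waits through $N$ switch-over times that have not yet begun. Therefore
\begin{equation}\label{away}
\lambda_{ik}A_{ik}\ge\frac{\lambda_{ik}c_i^2}{2E(C)}+d_{ik}+(1-\rho)\av{U_k}_i ,
\end{equation}
with equality if no type $ik$ customer is ever left behind. Define
\[
W_i^0=\frac{1}{1-\rho_{iH}}\Big(r_i+\frac{c_i^2}{2E(C)}\Big).
\]
This is the mean high priority waiting time found in \cite{BA}, with the variance of the intervisit time set to zero. By \eqref{mvaH} and \eqref{away},
\begin{equation}\label{Wd}
\lambda_{iH}(1-\rho_{iH})(W_{iH}-W_i^0)\ge d_i ,
\end{equation}
with equality if high priority customers are served first and exhaustively.

Finally, let $\xi_j$ be the number of points of $\Pi_{jH}$ in $[0,I_j]$ minus $\lambda_{jH}I_j$. By the compensation formula the sum of these points has mean $\lambda_{jH}E(I_j^2)/2$, so $E(F_{jH})=\lambda_{jH}E(I_j^2)/2+E(I_j\xi_j)$. Together with \eqref{means} this gives
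\begin{equation}\label{dsplit}
E(C)\,d_i=\big\langle\tfrac12\lambda_{iH}(I-c_i)^2+I\xi\big\rangle_i .
\end{equation}
If the server does not observe the queues that it is not visiting, then $E(I_j\xi_j)=0$ and $W_{iH}\ge W_i^0$. To get below $W_i^0$, the server has to return early when $\xi_j$ is large.

\section{A lower bound for all service disciplines}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In every system of Section \ref{sec:model}, every admissible discipline satisfies
\begin{align}
\lambda_{iH}(1-\rho_{iH})(W_{iH}-W_i^0)&\ge d_i\ge-\tfrac12(1-\rho_i),\qquad i=1,\dots,N,\label{single}\\
\sum_{i=1}^N\lambda_{iH}(1-\rho_{iH})(W_{iH}-W_i^0)&\ge\sum_{i=1}^Nd_i\ge-5n^{1/3}.\label{joint}
\end{align}
Similarly, $\sum_id_{iL}\ge-5(\lambda_LE(C))^{1/3}$.
\end{theorem}

Inequality \eqref{single} is the classical half customer mentioned in the introduction; the new statement is \eqref{joint}. Both follow by selecting some points of $\Pi_{jH}$, without regard to the discipline, and using $F_{jH}\ge\sum_{a\text{ selected}}(I_j-a)$. Write $m_j=\lambda_{jH}c_j$. For \eqref{single} we select the same number of points at every visit to a queue. For \eqref{joint} we only keep the \emph{cumulative} number of selected points within a band around $m_1+\dots+m_j$. This turns out to be sufficient, and it is much cheaper.

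The next lemma provides the selection rule. It uses the squared sine density, which is well known to minimise Fisher information on an interval, cf.\ \cite{Bic}. A cost of order $w^{-2}$ for confining a buffer to a range $w$ also appears in the work of Berry and Gallager \cite{BG}.

\begin{lemma}\label{lem:band}
For $w\ge6$ there is a nonincreasing function $u\ge0$ on $(0,w+1]$ with the following property. The Markov process $R(x)$, $x\ge0$, that decreases at unit speed and jumps up by one at rate $u(R(x))$ has a stationary version with values in $(0,w+1]$, and
\[
E(R)=\frac{w+1}{2},\qquad E\big(u(R)\big)=1,\qquad \chi^2:=E\big((u(R)-1)^2\big)\le\frac{30}{w^2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(y)=\sqrt{2/w}\,\sin(\pi y/w)$ on $[0,w]$ and $\varphi=0$ elsewhere. Put
\[
q=\varphi^2,\qquad p(y)=\int_0^1q(y-s)\,ds,\qquad u=q/p ,
\]
with $u=0$ on $[w,w+1]$. Both $q$ and $p$ are probability densities, and $p$ is symmetric about $(w+1)/2$. As $q$ is log-concave, $q(y-s)/q(y)$ is nondecreasing on $(0,w)$. So $u$ is nonincreasing.

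Start the process with density $q(\cdot-1)$. The probability $P(y)$ that it passes through $y$ before its first jump solves $P'=uP-q(\cdot-1)$ with $P(w+1)=0$. So does $p$, and hence $P=p$. Because $p(0)=0$, the jump occurs before zero is reached. The position just before the jump has density $up=q$, so the position just after it has density $q(\cdot-1)$ again. The expected occupation density between two jumps is $p$, which is therefore a stationary density. This gives the first two identities, and $\chi^2=\int(q-p)^2/p$.

By the triangle inequality in $L^2[0,1]$,
\[
\int(\sqrt q-\sqrt p)^2\le\int_0^1\!\!\int\big(\varphi(y)-\varphi(y-s)\big)^2dy\,ds\le\frac13\int(\varphi')^2=\frac{\pi^2}{3w^2}.
\]
Concavity of $\varphi$ on $[0,w]$ gives $p(y)\ge\min(y,1)q(y)/3$. For $y\ge1$ it follows that $(q-p)^2/p\le(1+\sqrt3)^2(\sqrt q-\sqrt p)^2$. For $y<1$ we have $p\le q$, so $(q-p)^2/p\le3q/y\le6\pi^2y/w^3$. Hence
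\[
\chi^2\le\frac{(1+\sqrt3)^2\pi^2}{3w^2}+\frac{3\pi^2}{w^3}\le\frac{30}{w^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{Wd} only the bounds on the $d_i$ are needed. Select the first $l=\lfloor m_i\rfloor$ points of $\Pi_{jH}$ at every visit to $Q_i$. Then
\[
\av{F_H}_i\ge lc_i-\frac{l(l+1)}{2\lambda_{iH}}=\frac{m_i^2-(m_i-l)^2-l}{2\lambda_{iH}}\ge\frac{m_i^2-m_i}{2\lambda_{iH}},
\]
which is \eqref{single}.

For \eqref{joint}, put $x_j=m_1+\dots+m_j$. Place each point $a\in\Pi_{jH}$ in the plane, at height $a/c_j$ above an independent uniform position in $(x_{j-1},x_j]$. Together these points form a Poisson process of unit intensity on the positive quadrant. Draw $R(0)$ independently from the stationary distribution of Lemma \ref{lem:band}, and scan the quadrant from left to right. Let $R$ decrease at unit speed. A point at position $x$ is \emph{selected} if its height is at most $u(R(x-))$, and in that case $R$ jumps up by one. Then $R$ is the stationary process of the lemma. Put $R_j=R(x_j)-(w+1)/2$ for $j\ge0$.

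The number of selected points of $\Pi_{jH}$ is $m_j+R_j-R_{j-1}$. By the compensation formula,
\[
E\sum_{a\in\Pi_{jH}\text{ selected}}a=c_j\int_{x_{j-1}}^{x_j}\tfrac12E\big(u(R(x))^2\big)\,dx=\tfrac12c_jm_j(1+\chi^2).
\]
Let $X_j$ be the sum of $(a-I_j)^+$ over the selected points of $\Pi_{jH}$. Since $(I_j-a)^+=I_j-a+(a-I_j)^+$,
\[
F_{jH}\ge(m_j+R_j-R_{j-1})I_j-\sum_{a\in\Pi_{jH}\text{ selected}}a+X_j .
\]
We average over the visits, and use \eqref{means} and $\sum_ic_im_i\le nE(C)$. This yields
\begin{equation}\label{master}
E(C)\sum_id_i\ge-\tfrac12\chi^2nE(C)+X+\Psi,
\end{equation}
where
\[
X=\sum_i\av{X}_i\in[0,\infty),\qquad \Psi=\lim_M\frac1M\,E\sum_{j=1}^{MN}(R_j-R_{j-1})I_j .
\]

We now use that the route is cyclic. At any time $t$, the visits $j\le MN$ with $e_{j-N}\le t<b_j$ form a run of consecutive integers. The sum of $R_j-R_{j-1}$ over this run telescopes, and is therefore at least $-(w+1)$. Integration over $t\in[0,T_M]$ gives
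\[
\sum_{j=1}^{MN}(R_j-R_{j-1})I_j\ge-(w+1)T_M
\]
on every sample path. Hence $\Psi\ge-(w+1)E(C)$, and $\sum_id_i\ge-1-w-15n/w^2$.

For $n\ge27$ take $w=(30n)^{1/3}$. Then $1+w+15n/w^2=1+\frac32(30n)^{1/3}\le5n^{1/3}$. For $n<27$, the trivial bound $F_{jH}\ge0$ gives $\sum_id_i\ge-n/2\ge-5n^{1/3}$. The argument applies equally to the streams $\Pi_{jL}$.
\end{proof}

\section{Balanced polling systems}\label{sec:balanced}

Fix $K\ge1$. We call a system \emph{$K$-balanced} if, for all $i$ and $k$,
\begin{gather}
\rho\le1-\frac1K,\qquad \frac1{KN}\le\rho_{iL}\le\rho_i\le\frac KN,\label{B1}\\
\frac{\lambda_k}{KN}\le\lambda_{ik}\le\frac{K\lambda_k}{N},\qquad E(S_i)\le\frac{KE(S)}N,\label{B2}\\
\lambda_HE(B_{ik}^2)\le KE(B_{ik}),\qquad \lambda_H\Var(S)\le KE(S).\label{B3}
\end{gather}
No relation between $n$ and $N$ is imposed. High priority customers may be arbitrarily rare, and deterministic switch-over times may be arbitrarily long or short.

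The \emph{gain} of an admissible discipline is
\[
G=\lambda_H(W_H^{\mix}-W_H),
\]
the reduction in the mean number of waiting high priority customers. For $0\le\delta\le\infty$, let $G^*(\delta)$ be the supremum of $G$ over all admissible disciplines with
\begin{equation}\label{budget}
W_L\le W_L^{\mix}+\delta E(C).
\end{equation}
Clearly $G^*(\delta)\ge0$.

\begin{theorem}\label{thm:main}
For every $K$ there is a constant $K'$ such that, in every $K$-balanced system and for every $0\le\delta\le\infty$,
\[
\frac{1+\Gamma(\delta)}{K'}\le1+G^*(\delta)\le K'\big(1+\Gamma(\delta)\big),
\qquad
\Gamma(\delta)=\min\Big\{N,\ n^{1/3},\ n^{1/3}\Big(\delta+\frac1N\Big)^{2/3}\Big\}.
\]
\end{theorem}

We mention two special cases.

\paragraph{Many queues.} Consider symmetric systems in which $\lambda_H>0$, $\lambda_L>0$ and the distributions of $B_{iH}$, $B_{iL}$ and $S_i$ are fixed, while $N\to\infty$. They are $K$-balanced for a single $K$, and $n$ is proportional to $N$. By \eqref{mixH} below, $W_H^{\mix}=E(C)/2+O(1)$. So the theorem gives
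\[
\inf W_H=\tfrac12E(C)-\Theta(N^{1/3}).
\]
Let $x$ lie between a large constant and a small multiple of $N^{1/3}$. Then the least increase of $W_L$ that allows $W_H$ to be reduced by $x$ is of order $x^{3/2}N^{1/2}$. In particular, an increase of $W_L$ by $O(\sqrt N)$ buys only a bounded reduction of $W_H$.

\paragraph{No loss for low priority customers.} We have $\Gamma(0)=\min\{N,(n/N^2)^{1/3}\}$. Along $K$-balanced systems with $N\to\infty$, the gain $G^*(0)$ is thus bounded if and only if $n=O(N^2)$. The term $1/N$ in $\Gamma$ comes from the gate. The gate already postpones a fraction of order $1/N$ of the low priority customers, and this allowance can be spent on better chosen customers.

\medskip
From here until the end of Section \ref{sec:look} we choose the time unit so that $\lambda_H=1$ and $E(C)=n$. Constants in $O(\cdot)$ depend on $K$ only, and $\|\cdot\|$ denotes the $L^2$ norm. Conditions \eqref{B1}--\eqref{B3} imply
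\begin{gather*}
n/K\le E(S)\le c_i\le n,\qquad \Var(S)\le Kn,\qquad 2r_i\le K\rho_i,\\
\rho_i\le K^2\lambda_{iH},\qquad E(B_{ik})\le\min(K,K^2/\lambda_k),\qquad \lambda_L\ge K^{-2}.
\end{gather*}

We first estimate the waiting times under mixed gated/exhaustive service. Let $C_j'=b_j-b_{j-N}$. In steady state, the mean waiting times derived in \cite[Section 6]{BA} read
\begin{align*}
W_{iH}^{\mix}&=\frac1{1-\rho_{iH}}\Big(r_i+\frac{E(I_i^2)}{2n}\Big),\\
W_{iL}^{\mix}&=\Big(1+\frac{\rho_{iL}}{1-\rho_{iH}}\Big)\frac{E(C_i'^2)}{2n}+\frac{\rho_{iH}}{1-\rho_{iH}}\,\frac{E(I_iC_i')}{n}.
\end{align*}
Visit $j$ consists of the high priority work that arrives during $C_j$ and the low priority work that arrives during $C_j'$. So $V_j-\rho_jn$ equals $\rho_{jH}(C_j-n)+\rho_{jL}(C_j'-n)$ plus a compensated term with variance $2r_jn$. These terms are uncorrelated for different queues.

Let $Y<\infty$ be the largest norm of a sum of $V_j-\rho_jn$ over at most $N$ consecutive visits. Each of $I_j-c_j$, $C_j-n$ and $C_j'-n$ is such a sum plus $N$ centred switch-over times, and so has norm at most $Y+\sqrt{Kn}$. Hence $Y\le\rho(Y+\sqrt{Kn})+\sqrt{Kn}$, and all three variances are $O(n)$. We conclude that
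\begin{gather}
W_i^0\le W_{iH}^{\mix}\le W_i^0+O(1)\le\frac n2+O(1),\label{mixH}\\
\frac n2+\frac n{2KN}\le W_{iL}^{\mix}\le\frac n2+O\Big(1+\frac nN\Big).\label{mixL}
\end{gather}

\section{The price paid by low priority customers}\label{sec:price}

In this section we prove the upper bound in Theorem \ref{thm:main}. Consider an admissible discipline that satisfies \eqref{budget} and has $G\ge0$. By \eqref{Wd}, \eqref{mixH} and $d_i\ge-\frac12$,
\begin{equation}\label{Gd}
G\le O(1)-\sum_i\frac{d_i}{1-\rho_{iH}}\le O(1)-\sum_id_i .
\end{equation}
Theorem \ref{thm:lower} now gives $G\le O(1)+\min(N/2,5n^{1/3})$. It remains to obtain the third term of $\Gamma(\delta)$, and we may assume that $n\ge216$ and $\delta<\infty$. The idea is that the server can only change its pace by leaving work behind.

\subsection{Work left behind}

Let $Z=\sum_i\av{Z}_i$. We sum \eqref{away} over the queues, and use $W_{ik}\ge A_{ik}$, $c_i^2/(2n)\ge n/2-Kn/N$ and Theorem \ref{thm:lower}. For both values of $k$ this gives
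\[
\frac{1-\rho}{\lambda_k}\sum_i\av{U_k}_i\le W_k-\frac n2+\frac{Kn}N+5n^{1/3}\lambda_k^{-2/3}.
\]
The service times of customers left behind are unknown to the server, so $\av{Z}_i=\sum_kE(B_{ik})\av{U_k}_i$. With $G\ge0$, \eqref{budget}, \eqref{mixH} and \eqref{mixL}, it follows that
\begin{equation}\label{zeta}
\zeta:=\frac Zn+\frac1N=O\Big(\delta+\frac1N+n^{-2/3}\Big).
\end{equation}

\subsection{A refined lower bound}

We return to \eqref{master} and bound $\Psi$ more carefully. Let $V_j^0$ be the work carried by the points of $\Pi_j$ in $[0,c_j]$. This variable does not depend on the discipline. We claim that for all $j,j'\ge1$,
\begin{equation}\label{cov}
0\le E(R_{j'}V_j^0)\le E(B_{jH})\,m_j .
\end{equation}
The variable $R_{j'}$ has mean zero and is independent of all service times and low priority arrivals. So $E(R_{j'}V_j^0)$ is $E(B_{jH})$ times the covariance of $R_{j'}$ with the number of planar points in $(x_{j-1},x_j]\times[0,1]$. By the Mecke formula \cite[Theorem 4.1]{LP}, this covariance is the integral, over that rectangle, of the expected change in $R_{j'}$ caused by adding one point.

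If the added point is not selected, nothing changes. If it is selected, the new process lies one unit above the old one. Since $u$ is nonincreasing, the old process then jumps whenever the new one does. So the difference remains one until the two processes merge. The change is thus always $0$ or $1$, and the rectangle has area $m_j$. This proves \eqref{cov}.

Summation by parts, with $I_1=0$, gives
\[
\sum_{j=1}^{MN}(R_j-R_{j-1})I_j=R_{MN}I_{MN}-\sum_{j=1}^{MN-1}R_j\big(V_j+S_j-S_{j-N}-V_{j+1-N}\big).
\]
The first term has mean $o(M)$, because $I_{MN}\le T_M-T_{M-1}$. The switch-over times are independent of $R$ and contribute nothing. We replace each visit time by the corresponding $V^0$, and use \eqref{cov}, $\sum_iE(B_{iH})m_i\le n$ and $|R_j|\le w$. The result is
\begin{equation}\label{Psi}
\Psi\ge-n-2w\sum_i\av{|V-V^0|}_i .
\end{equation}

The visit time $V_j$ is the work carried by $\Pi_j$ in $[0,C_j]$, plus $Z_{j-N}-Z_j$. By Wald's identity,
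\[
E|V_j-V_j^0|\le\rho_jE|C_j-c_j|+E(Z_{j-N})+E(Z_j).
\]
Moreover $|C_j-c_j|\le|I_j-c_j|+V_j$, and $\av{|I-c_i|}_i=2\av{(c_i-I)^+}_i$ by \eqref{means}. Hence
\begin{equation}\label{VV}
\sum_i\av{|V-V^0|}_i\le2K^2\sum_i\lambda_{iH}\av{(c_i-I)^+}_i+\frac{Kn}N+2Z .
\end{equation}

Now $\lambda_{jH}E(c_j-I_j)^+$ is the expected number of points $a\in\Pi_{jH}$ with $I_j<a\le c_j$. For any $h>0$, each such point is of one of three kinds.
\begin{itemize}
\item It is not selected. The expected number of unselected points of height at most one is $m_jE(1-u(R))^+\le m_j\chi$.
\item It lies in $(I_j,I_j+h]$. The expected number of such points is $\lambda_{jH}h$.
\item It is selected and exceeds $I_j+h$. There are at most $X_j/h$ of these.
\end{itemize}
So $\sum_i\lambda_{iH}\av{(c_i-I)^+}_i\le n\chi+h+X/h$. We take $h=4K^2w$ and substitute into \eqref{VV}, \eqref{Psi} and \eqref{master}. The terms containing $X$ cancel. Since $w\chi\le\sqrt{30}$, we are left with
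\[
-\sum_id_i\le O\Big(1+\frac n{w^2}+\frac{w^2}n+w\zeta\Big)\qquad\text{for all }w\ge6 .
\]
If $\zeta\le1$, choose $w=\min\{\sqrt n,(n/\zeta)^{1/3}\}\ge6$. This gives $-\sum_id_i\le O(1+n^{1/3}\zeta^{2/3})$. If $\zeta>1$, the same bound follows from \eqref{joint}. By \eqref{Gd} and \eqref{zeta},
\[
G\le O\big(1+n^{1/3}(\delta+1/N)^{2/3}\big),
\]
which completes the proof of the upper bound in Theorem \ref{thm:main}.

\section{A look-ahead service discipline}\label{sec:look}

We now construct a discipline that attains this order. It divides the route into blocks and postpones nominally the same amount of low priority work in every block. The server only chooses \emph{where} in the block this happens. It can thus reach the middle of a block early or late, with little effect on its timing elsewhere.

The parameters are an integer $\ell\ge1$ and a number $0<\theta\le1/(4K^2)$. Put
\[
g=N/\ell,\qquad \alpha=\theta n/N,\qquad \Delta=\alpha\ell .
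\]
Form $\lfloor g/2\rfloor$ disjoint blocks of $2\ell$ consecutive queues. Every low priority customer who arrives at $Q_i$ during an intervisit period is \emph{marked}, independently, with probability $\pi_i=\alpha/(\rho_{iL}c_i)\le K^2\theta$. An intervisit period of length $c_i$ then brings marked work with mean $\alpha$.

Suppose that a passage through a block consists of the visits $s,\dots,s+2\ell-1$. At time $b_s$ the server inspects the queues of the block. For each of these visits $j$, let $\tau_j=b_s-e_{j-N}$, and let $\xi_j^0$ be the number of high priority customers waiting in its queue minus $\lambda_{jH}\tau_j$. The server computes
\[
D=\sum_{j=s}^{s+2\ell-1}\omega_j\xi_j^0,\qquad \omega_j=\min(j-s,\ s+2\ell-j).
\]
If $D\ge0$ it sets $\eta_j=1$ in the first half of the block and $\eta_j=0$ in the second half. If $D<0$ it does the opposite. Outside the blocks $\eta_j=0$. With $\varepsilon=1$ for $D\ge0$ and $\varepsilon=-1$ otherwise, we have within a block
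\begin{equation}\label{tent}
\sum_{i=s}^{j-1}\eta_i=\tfrac12(j-s)+\tfrac12\varepsilon\omega_j .
\end{equation}
If $\eta_j=1$, the marked customers who arrived during $I_j$ are left behind, and are served at the next visit to their queue. All other customers are served exhaustively, high priority customers first.

We analyse this discipline for
\begin{equation}\label{param}
g_0\le g\le n^{1/3},\qquad \theta=\kappa\sqrt{g^3/n},\qquad\text{so that}\quad \Delta=\kappa\sqrt{ng}.
\end{equation}
The small constant $\kappa\le1/(4K^2)$ and the large constant $g_0\ge\max(4K,\kappa^{-2})$ will be chosen later, depending on $K$ only. The constants in $O(\cdot)$ do not depend on them. Note that $1\le\sqrt n\le\Delta\le\theta n\le n$.

\subsection{Cycle time and intervisit time}

Let $\mu_j$ be the work carried by $\Pi_j$ in $[0,C_j]$ minus $\rho_jC_j$, and let $\nu_j=Z_j-\alpha\eta_jI_j/c_j$. Then
\begin{align}
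V_j-\rho_jn&=\rho_j(C_j-n)+\mu_j+Z_{j-N}-Z_j,\label{Vrec}\\
Z_j&=\alpha\eta_j+\alpha\eta_j(I_j-c_j)/c_j+\nu_j .\label{Zrec}
\end{align}
The $\mu_j$ are uncorrelated, with $E(\mu_j^2)=2r_jE(C_j)$. The stream $\Pi_{jL}$ and its marks have no influence on $\eta_j$, or on the server before $b_j$. So $\nu_j$ has mean zero given all other streams and the switch-over times. Therefore the $\nu_j$ are uncorrelated as well, with $E(\nu_j^2)\le2r_jE(C_j)$.

Put $y_j=\max(\|I_j-c_j\|,\|C_j-n\|)<\infty$. For $m>3N$, let $Y$ be the maximum of $y_j$ over $m-2N<j\le m$. Both $I_m-c_m$ and $C_m-n$ consist of $N$ centred switch-over times and a sum of \eqref{Vrec} over at most $N$ consecutive visits in $(m-N,m]$. Over such a run, $\sum\alpha/c_j\le K\theta$. Also $|\sum(\eta_{j-N}-\eta_j)|\le2\ell$, because complete blocks contribute zero. Hence
\[
y_m\le(\rho+2K\theta)Y+3\sqrt{K(n+Y)}+2\Delta+\sqrt{Kn}.
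\]
Here $\rho+2K\theta\le1-1/(2K)$. Applying the inequality at the indices where $y_m$ reaches a new maximum shows that the sequence is bounded. Taking upper limits then gives, for all sufficiently late visits,
\begin{equation}\label{fluct}
\|I_j-c_j\|=O(\Delta),\qquad \|C_j-n\|=O(\Delta),\qquad \|C_j\|=O(n).
\end{equation}
All customers present at $T_M$ have arrived after $T_{M-2}$. Their number therefore has a bounded second moment, and the discipline is admissible.

\subsection{High priority customers}

We evaluate the term $E(I_j\xi_j)$ in \eqref{dsplit}. It is zero for queues outside the blocks. Consider a late passage through a block, starting with visit $s$, and write
\[
I_j=\tau_j+\sum_{i=s}^{j-1}(S_i+V_i).
\]
We substitute \eqref{Vrec} for $V_i$ and \eqref{Zrec} for $Z_i$. Most of the resulting terms are uncorrelated with $\xi_j$:
\begin{itemize}
\item Given the switch-over times and all streams other than $\Pi_{jH}$, the variable $I_j$ is a stopping time for $\Pi_{jH}$, so $\xi_j$ has conditional mean zero. As $\Pi_{jH}$ is not inspected before $b_s$, this disposes of $\tau_j$, $S_i$, $Z_{i-N}$ and the constants.
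\item The variables $\mu_i$ and $\xi_j$ are compensated quantities from different streams.
\item The variable $\nu_i$ is determined by the arrivals up to $b_i$ and the work that they carry. Given the history up to $b_i$, the mean of $\xi_j$ is the compensated count of $\Pi_{jH}$ at that time. This count does not depend on $\Pi_{iL}$, so $E(\nu_i\xi_j)=0$.
\end{itemize}
Optional stopping at $b_s$ also gives $E(\varepsilon\xi_j)=E(\varepsilon\xi_j^0)$. Using \eqref{tent} and summing over the block, we obtain
\begin{equation}\label{block}
\sum_jE(I_j\xi_j)=-\frac\alpha2E|D|+\sum_iE\Big[\Big(\rho_i(C_i-n)-\alpha\eta_i\frac{I_i-c_i}{c_i}\Big)\sum_{j>i}\xi_j\Big].
\end{equation}
In the last expectation the first factor has norm $O(\Delta/N)$, by \eqref{fluct}. The $\xi_j$ are uncorrelated with $E(\xi_j^2)=\lambda_{jH}E(I_j)=O(n/N)$, so the second factor has norm $O(\sqrt{n/g})$. The sum over $i$ is therefore $O(g^{-1}\Delta\sqrt{n/g})$.

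Next we bound $E|D|$ from below. Given the $\tau_j$, the $\xi_j^0$ are independent centred Poisson variables. So $D/\ell$ has conditional variance
\[
v=\sum_j(\omega_j/\ell)^2\lambda_{jH}\tau_j
\]
and, as $\omega_j\le\ell$, conditional fourth moment at most $3v^2+v$. When $v\ge1$, H\"older's inequality shows that the conditional mean of $|D|/\ell$ is at least $v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$.

Every $\tau_j$ is at least $S_{s+2\ell-1-N}+\dots+S_{s-1}$. By \eqref{B2} this sum has mean at least $(1-2K/g)E(S)\ge n/(2K)$, and its variance is at most $Kn$. Since $n\ge64K^3$, Chebyshev's inequality shows that it exceeds $n/(4K)$ with probability at least $\frac12$. On that event, $\sum_j\omega_j^2\ge\ell^3/3$ gives $v\ge n/(12K^2g)\ge1$. Thus
\[
E|D|\ge\frac{\ell}{14K}\sqrt{n/g}.
\]

For $g_0$ large enough, \eqref{block} is consequently at most $-\Delta\sqrt{n/g}/(30K)$. There are at least $g/4$ blocks. By \eqref{dsplit}, \eqref{fluct} and \eqref{param},
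\[
\sum_id_i\le O\Big(\frac{\Delta^2}n\Big)-\frac{\Delta\sqrt{g/n}}{120K}=O(\kappa^2g)-\frac{\kappa g}{120K}.
\]
We now fix $\kappa$ so small that $\sum_id_i\le-\kappa g/(240K)$. As this sum is negative and $d_i\ge-\frac12$, we also have
\begin{equation}\label{dplus}
\sum_id_i^+\le N/2 .
\end{equation}
For this discipline \eqref{Wd} is an equality. With \eqref{mixH} and \eqref{dplus}, and after enlarging $g_0$ if necessary,
\begin{equation}\label{gain}
G\ge-\sum_i\frac{d_i}{1-\rho_{iH}}\ge-\sum_id_i-\frac{K^2}N\sum_id_i^+\ge\frac{\kappa g}{240K}-\frac{K^2}2\ge\frac{\kappa g}{480K}.
\end{equation}

\subsection{Low priority customers}

Since $I_j$ is independent of $\Pi_{jL}$, we have $d_{iL}=\lambda_{iL}\av{(I-c_i)^2}_i/(2n)$. This is nonnegative and, by \eqref{fluct}, at most $\lambda_{iL}O(\Delta^2/n)$.

The number of marked customers in the streams of one cycle is $\sum_j\pi_j\lambda_{jL}I_j$ plus uncorrelated compensated terms. Its norm is $O(\theta\lambda_Ln+\sqrt{\theta\lambda_Ln})=O(\theta\lambda_Ln)$. A customer who is left behind is served before the end of the next cycle, and the length of two cycles has norm $O(n)$. By the Cauchy--Schwarz inequality, the customers left behind in one cycle accumulate a further expected waiting time $O(\theta\lambda_Ln^2)$. Therefore
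\begin{equation}\label{AL}
\sum_i\frac{\lambda_{iL}}{\lambda_L}\Big(A_{iL}-\frac{c_i^2}{2n}\Big)=O\Big(\frac{\Delta^2}n+\theta n\Big)=O(\theta n),
\end{equation}
and all terms of this sum are nonnegative.

We use $r_i+c_i^2/(2n)+\rho_{iH}W_i^0=W_i^0$ in \eqref{mvaL}, together with the equality in \eqref{Wd}. This gives
\[
W_{iL}\le\frac{W_i^0}{1-\rho_i}+K\Big(A_{iL}-\frac{c_i^2}{2n}\Big)+K^3d_i^+ .
\]
The first term is at most $n/2+O(1)$. We average with the weights $\lambda_{iL}/\lambda_L\le K/N$ and apply \eqref{AL} and \eqref{dplus}, to find $W_L\le n/2+K_1\theta n$ for a constant $K_1\ge1$ that depends on $K$ only. By \eqref{mixL},
\begin{equation}\label{loss}
W_L-W_L^{\mix}\le\Big(K_1\theta-\frac1{2KN}\Big)n .
\end{equation}

It remains to choose the block length. Given $\delta$, put
\[
g^*=\min\Big\{N,\ n^{1/3},\ n^{1/3}\Big(\frac{\delta+1/N}{2KK_1}\Big)^{2/3}\Big\},
\]
which is within a constant factor of $\Gamma(\delta)$. If $g^*<2g_0$, the lower bound in Theorem \ref{thm:main} follows from $G^*(\delta)\ge0$. Otherwise take $\ell=\lceil N/g^*\rceil$. Then $g^*/2\le g\le g^*$, so \eqref{param} applies and gives $\theta\le(\delta+1/N)/(2KK_1)$. By \eqref{loss} the discipline satisfies \eqref{budget}, and by \eqref{gain} its gain is at least $\kappa g^*/(960K)$. This completes the proof of Theorem \ref{thm:main}.

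\section{Numerical results}

The constants in Theorem \ref{thm:lower} are explicit. The two examples below show when each of its bounds is useful.

\subsection*{Example 1}

Take the two-queue system of \cite[Table 2]{BA}. It has $\lambda_{1H}=0.2$ and $\lambda_{1L}=0.4$, and a single type with arrival rate $0.2$ in $Q_2$. Service times are exponential with mean $1$, and $S_1=S_2=10$. The mean waiting time of type $1H$ customers reported there is $63.187$ under gated service and $11.167$ under mixed gated/exhaustive service.

Here $E(C)=100$ and $W_1^0=10.75$. A server that does not observe $Q_1$ during its absence cannot get below $10.75$. By \eqref{single}, no admissible discipline gets below $9.5$, however long the other customers are made to wait.

\subsection*{Example 2}

Now spread the same total load over $N=1000$ identical queues, with $\lambda_H=0.2$, $\lambda_L=0.6$, exponential service times with mean $1$, and $S_i=1$. Then $E(C)=5000$, $n=1000$ and $W_i^0\approx2496.5$. The single-queue bound \eqref{single} subtracts about $2498.5$ from this value, and so says nothing. The joint bound \eqref{joint} gives
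\[
W_H\ge2246.4
\]
for every admissible discipline.

For mixed gated/exhaustive service, the pseudo-conservation law in \cite[Section 7]{BA} evaluates to $0.2\,W_H^{\mix}+0.6\,W_L^{\mix}=2004$. Since $W_L^{\mix}\ge(1+\rho_{iL})E(C)/2=2501.5$, we have $W_H^{\mix}\le2515.5$. Hence no admissible discipline reduces the mean high priority waiting time by as much as $11\%$, although three quarters of the work has low priority and may be postponed.

\section{Possible extensions and variations}

We close with three questions that are not answered here.

\paragraph{Sharp constants.} Theorem \ref{thm:main} determines orders of magnitude. We have made no attempt to optimise the constants in Section \ref{sec:look}, and for fixed $N$ the theorem only says that the gain is bounded. We do not know whether $G^*(\infty)/n^{1/3}$ converges in the symmetric system with many queues.

\paragraph{Unbalanced systems.} Theorem \ref{thm:lower} remains valid in heavy traffic and for long, highly variable switch-over times, but Theorem \ref{thm:main} is not uniform in those regimes. There the variance of the intervisit time contributes substantially to $W_H^{\mix}$, and reducing it may be worth more than looking ahead.

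\paragraph{Other routes.} The proof of \eqref{joint} rests on the fact that the intervisit periods in progress at any moment belong to consecutive visits. This fails when the server may choose its route. It would be interesting to know how the exponent $1/3$ changes when a limited number of queues may be visited out of turn.

\end{document}
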